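# A Min-Cut Law for the Tangent Kernel and the Lazy Training Error of Underparameterized ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the kernel regime, the training error of a small network stalls at a level set by the nullspace of its Neural Tangent Kernel (NTK) matrix. We determine the size of this nullspace for randomly initialized one-hidden layer ReLU networks. The input dimension $d\ge3$ is fixed, and the numbers $n$ of samples and $m$ of neurons grow proportionally. The inputs have an arbitrary bounded density on the sphere, and the weight directions have a density bounded above and below. The limiting rank is the minimum, over regions of the input space, of the expected number of samples outside the region plus $d$ times the expected number of neurons whose hyperplane meets it. This gives a sharp threshold for invertibility, which can lie arbitrarily far below the parameter count $md$. For lazy training with centered output, it also gives the limiting training error on Gaussian labels, and sample sizes near which the error due to label noise diverges.

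## I. INTRODUCTION

When the NTK matrix [1] stays uniformly positive definite, Gradient Descent (GD) drives the training error to zero at a linear rate [2]. Martin Xavier, Chamoin and Fribourg [3] considered small networks, for which this matrix is singular. They assume that its spectrum splits into positive and null eigenvalues, and relate the final error to a projection on the nullspace.

This leaves open when a network is underparameterized in their sense, and how large its error then is. Counting parameters does not give the answer. The first example of [3] has 30 trained weights and 15 samples, yet only 9 eigenvalues are reported as positive.

We answer both questions asymptotically, at initialization and in the lazy regime. A neuron whose hyperplane misses a region of the input space is locally linear there, so it is of almost no use for fitting the samples of that region. A region is therefore overloaded when it holds more than $d$ samples per hyperplane that meets it. Our main result is that, for $d\ge 3$, this is the only obstruction to first order.

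### Contribution

Let the inputs have law $\mu$ and the weight directions law $\nu$, with the density bounds of Section II. Let $N(Z)$ be the set of directions whose hyperplane meets $Z$. For fixed $d\ge3$ and $n/m\to\alpha$, we prove the following.

1) The rank of the initial NTK matrix, divided by $m$, converges to $\rho(\alpha)=\inf_Z\{\alpha\mu(Z^c)+d\,\nu(N(Z))\}$ (Theorem 1).

2) Invertibility has a sharp threshold at $\alpha^*=d\inf_Z\nu(N(Z))/\mu(Z)$. Below it, the least eigenvalue is at least $m^{-O(\log\log m)}$. Above it, generic labels cannot be interpolated without turning a positive fraction of the neurons by a fixed angle (Theorem 2).

3) With large initial weights, centered output and standard Gaussian labels, the mean squared training error of GD tends to $1-\rho(\alpha)/\alpha$. Where $\rho$ is differentiable, the samples not fitted exactly are essentially those of the minimizing region (Theorem 3).

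4) In the lazy limit, the test error due to label noise diverges as $\alpha$ decreases to any corner of $\rho$ (Theorem 4). The threshold $\alpha^*$ is always a corner, and there can be others.

### Comparison with related work

Montanari and Zhong [4] proved invertibility when $md/(\log md)^C\ge n$, for uniform inputs in dimension polynomially related to $n$. Karhadkar, Murray and Montúfar [5] treat separated data in fixed dimension. Their eigenvalue bound is polynomial, hence stronger than ours, but it needs superlinear width: about $n^{1+4/(d-1)}$ for uniform inputs. Karhadkar et al. [6] obtain full rank near the parameter count for most binary activation patterns. In fixed dimension, however, almost none of these patterns is realizable. Rank loss caused by neurons outside the data appears in a one-dimensional example of [7]. We know of no earlier formula for the rank or the threshold under a general input law.

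Holzmüller [8] proved a universal double descent lower bound under a full-rank hypothesis, which ReLU features do not satisfy. Multiple peaks are known in high-dimensional models [9], including peaks caused by heterogeneous data [10].

Our formula resembles the König formula for a matrix with independent generic entries and prescribed zeros [11]. The difficulty is that our Jacobian is dense, and its entries are determined by only $O(m)$ random vectors. The proofs borrow several ideas:

- the rank bound for design matrices [12];
- the Aizenman–Sims–Starr increment scheme, applied to ranks in [13];
- density points for sets without orthogonal pairs [14];
- Lück's determinant argument [15];
- the separation of concentrated and spread vectors [16].

## II. PRELIMINARIES

### A. Notation

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, $\omega$ its uniform probability measure, and $\omega_x$ the uniform probability measure on $\mathbb S\cap x^\perp$. Subsets of $\mathbb S$ are identified with cones. The sine of the angle between $u$ and $u'$ is $\theta(u,u')$. For $D\subset[m]$, $\mathbb R^D$ is the corresponding coordinate subspace of $\mathbb R^m$. The pseudoinverse of $A$ is $A^+$.

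"With high probability" (w.h.p.) means with probability tending to 1 as $m\to\infty$. Positive constants $c,C$ may depend on $d$, on the bound $K$ below, and on a compact subinterval of $(0,\infty)$ containing $n/m$.

### B. One-hidden Layer Networks

Let $\sigma(z)=\max(z,0)$, fix $a_r\in\{-1,1\}$, and let $W_1,\dots,W_m\in\mathbb R^d$ be the columns of $W$. The network is
$$f(W,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(W_r^\top x).$$
Let $w_1,\dots,w_m\in\mathbb S$ be the directions of the initial weights $W^0$. Define
$$\chi(x)=(\mathbb I\{w_r^\top x>0\})_{r\le m},\qquad \phi(x)=\chi(x)\otimes x\in\mathbb R^{md}.$$
Let $\Phi$ have rows $\phi(x_1),\dots,\phi(x_n)$, and put $G=\Phi\Phi^\top$. The initial NTK matrix is $H=G/m$. We write $\Phi[W]$ and $H[W]$ for the same objects at other weights.

We call $W$ *$\delta$-close* if, for all but at most $\delta m$ indices $r$, the column $W_r$ is nonzero and its direction is within distance $\delta$ of $w_r$.

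### C. Gradient Descent

As is usual for lazy training [17], we subtract the initial output and take initial weights of length at least a large number $\kappa$. The error vector and the iteration are
$$v(W)_i=f(W,x_i)-f(W^0,x_i)-y_i,\qquad W^{k+1}=W^k-\eta\nabla\tfrac12\|v(W^k)\|^2,$$
with $\eta=1/n$. Put $v_k=v(W^k)$.

**Problem 1:** Find the dimension of $\ker H$ and the limit of $\|v_k\|$ from the laws of the inputs and of the initial weights.

The following assumptions hold throughout.

**Assumption A1:** The dimension $d\ge3$ is fixed, and $n/m\to\alpha\in(0,\infty)$.

**Assumption A2:** The $x_i\in\mathbb S$ are i.i.d. with a fixed law $\mu\le K\omega$.

**Assumption A3:** The $w_r$ are i.i.d., independent of the inputs, with a fixed law $\nu$ such that $\omega/K\le\nu\le K\omega$.

Gaussian initialization gives $\nu=\omega$. Biases are included by taking $x$ proportional to $(z,1)$. If $u$ has law $\mu$ or $\nu$, then for every $u_0\in\mathbb S$ and $s>0$,
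$$\mathbb P(\theta(u,u_0)\le s)\le Cs^2,\qquad \mathbb P(|u^\top u_0|\le s)\le Cs.\tag{1}$$

### D. Two Tools

We use the $\varepsilon$-net theorem [18] in the following form. Suppose that a class of sets has VC dimension at most $D\le 2m$, and that $qm\ge8$. Then the probability that $m$ i.i.d. points miss some member of measure at least $q$ is at most
$$2(2em/D)^D\,2^{-qm/2}.\tag{2}$$

Next, let $\xi,\xi'$ be independent standard Gaussian vectors in $\mathbb R^d$, and put $\xi_t=\xi\cos t+\xi'\sin t$. For $w\in\mathbb S$, let $I_t(w)$ indicate that $w^\top\xi$ and $w^\top\xi_t$ have opposite signs.

**Lemma 1:** Let $0<s,t\le1$ and $\theta(w,w')>0$. Then
$$\mathbb E I_t(w)=t/\pi,\qquad \mathbb E I_t(w)I_s(w')\le Cts/\theta(w,w'),$$
and $\mathbb E I_t(w)I_s(w')/(ts)$ has a limit as $s,t\to0$. Moreover, $\mathbb P(\xi\in Z,\ \xi_t\in Z)\ge\omega(Z)^2$ for every measurable $Z\subset\mathbb S$.

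*Proof:* The first identity follows from rotation invariance in the plane.

Given $\xi'$, we have $I_t(w)=1$ exactly when $w^\top\xi$ lies between $0$ and $-(\tan t)\,w^\top\xi'$. The pair $(w^\top\xi,w'^\top\xi)$ has a continuous density bounded by $1/(2\pi\theta(w,w'))$. This gives the bound and, by dominated convergence, the limit.

Finally, $\xi$ and $\xi_t$ have positive correlation, so they can be realized as conditionally i.i.d. given a common Gaussian component. Jensen's inequality gives the last claim. ∎

## III. RANK OF THE NTK MATRIX

### A. The Min-Cut Law

For closed $Z\subset\mathbb S$, put $N(Z)=\{w\in\mathbb S: w^\top x=0\text{ for some }x\in Z\}$. Define
$$c_\alpha(Z)=\alpha(1-\mu(Z))+d\,\nu(N(Z)),\qquad \rho(\alpha)=\inf_{Z\text{ closed}}c_\alpha(Z).$$
The function $\rho$ is concave and nondecreasing, and $\rho(\alpha)\le\min(\alpha,d)$.

**Theorem 1:** Under A1–A3,
$$\frac{\operatorname{rank}H}{m}\longrightarrow\rho(\alpha)\quad\text{in probability.}$$
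Moreover, for every $\varepsilon>0$ there is $\delta>0$ such that, w.h.p., every $\delta$-close $W$ satisfies $\operatorname{rank}H[W]\le(\rho(\alpha)+\varepsilon)m$.

The lower bound rests on two lemmas. The first shows that a subspace containing the activation patterns of a region contains almost the whole coordinate space of the neurons that cut through it. The second turns this microscopic notion of cutting into the set $N(Z)$.

In this subsection, $t=m^{-9/10}$. Given the $w_r$, let $Z$ be a union of level sets of $\chi$ and let $Y\subset[m]$. Call the pair $(Z,Y)$ *admissible* if
$$\mathbb P_{\xi,\xi'}\big(\xi\in Z,\ \xi_t\in Z,\ I_t(w_r)=1\text{ for some }r\in Y\big)\le m^{-1/10}.\tag{3}$$

**Lemma 2:** There is a function $e_m\ge 0$ of $w_1,\dots,w_m$, with $\mathbb Ee_m\le Cm^{9/10}$, that has the following property. For every subspace $F\subset\mathbb R^m$, the set $Z=\{x:\chi(x)\in F\}$ belongs to an admissible pair $(Z,Y)$ with
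$$\dim(F\cap\mathbb R^{Y^c})\ge|Y^c|-e_m.$$

*Proof:* Let $\Omega_Y$ be the event that $\xi,\xi_t\in Z$ and $I_t(w_r)=0$ for all $r\in Y$. Start from $Y=\emptyset$. As long as some $r\notin Y$ satisfies
$$\mathbb P(\Omega_Y,\ I_t(w_r)=1)<m^{-11/10},$$
add the first such $r$ to $Y$. Each step lowers $\mathbb P(\Omega_Y)$ by less than $m^{-11/10}$, so the final $Y$ satisfies (3).

On $\Omega_Y$, the vector $b=\chi(\xi)-\chi(\xi_t)$ lies almost surely in $F\cap\mathbb R^{Y^c}$. Hence this space contains the range of $M=\mathbb E[\mathbb I_{\Omega_Y}bb^\top]$, viewed as a matrix indexed by $Y^c$. We have
$$M_{rr}\ge m^{-11/10},\qquad |M_{rr'}|\le p_{rr'}:=\mathbb E_{\xi,\xi'}I_t(w_r)I_t(w_{r'}).$$
Scale $M$ symmetrically to the form $I+E$, where $E$ has zero diagonal. Every null direction is an eigenvector of $E$ with eigenvalue $-1$. The nullity of $M$ is therefore at most
$$\|E\|_F^2\le e_m:=m^{11/5}\sum_{r\ne r'}p_{rr'}^2 .$$
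Lemma 1 gives $p_{rr'}^2\le t^{1/3}(Ct^2/\theta(w_r,w_{r'}))^{5/3}$, and $\theta^{-5/3}$ is integrable by (1). Thus $\mathbb Ee_m\le Cm^{21/5}t^{11/3}=Cm^{9/10}$. ∎

**Lemma 3:** For all $\alpha,\varepsilon>0$, w.h.p. every admissible pair satisfies
$$\alpha(1-\mu(Z))+d(1-|Y|/m)\ge\rho(\alpha)-\varepsilon.\tag{4}$$

*Proof:* *Step 1: reduction to deterministic weights.* Regard $\psi_s(w)=\pi I_s(w)/s$ as an element of $L^2(\xi,\xi')$, and put
$$Q_m(s)=\frac1{m^2}\sum_{r,r'}\big|\langle\psi_t(w_r)-\psi_s(w_r),\ \psi_t(w_{r'})-\psi_s(w_{r'})\rangle\big|.$$
For every $Y\subset[m]$,
$$\Big\|\frac1m\sum_{r\in Y}(\psi_t(w_r)-\psi_s(w_r))\Big\|_2^2\le Q_m(s).\tag{5}$$
The diagonal terms of $Q_m(s)$ contribute $O(1/(mt)+1/(ms))$. By Lemma 1, each other inner product is bounded by $C/\theta(w_r,w_{r'})$ and tends to zero as $s,t\to0$. Dominated convergence and (1) give
$$\lim_{s\to0}\limsup_{m\to\infty}\mathbb EQ_m(s)=0.$$

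Suppose that, for infinitely many $m$, (4) is violated with probability at least $p>0$. Choose $s_j\to0$, $j\ge1$, with $\limsup_m\mathbb EQ_m(s_j)<p\,4^{-j-1}$. Markov's inequality, the law of large numbers and a diagonal choice give deterministic weights, along a subsequence of $m$, such that:

- some admissible pair $(Z_m,Y_m)$ violates (4);
- $m^{-1}\sum_r\delta_{w_r}\to\nu$ weakly;
- $\limsup_mQ_m(s_j)\le2^{-j}$ for every $j$.

Along a further subsequence, $m^{-1}\sum_{r\in Y_m}\delta_{w_r}$ converges weakly to a measure $h\omega\le\nu$, where $h$ is a bounded Borel function. In particular,
$$\lim|Y_m|/m\le\nu(h>0).\tag{6}$$

*Step 2: counting crossings.* Put $X_m=m^{-1}\sum_{r\in Y_m}\psi_t(w_r)$. For fixed $s$, the function $w\mapsto\psi_s(w)$ is bounded and continuous almost everywhere. Hence $m^{-1}\sum_{r\in Y_m}\psi_s(w_r)$ converges in $L^1$ to $\Lambda_s=\int\psi_sh\,d\omega$.

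For almost every $w$ there is a unique $u\in(0,\pi)$ with $w^\top\xi_u=0$, and $I_s(w)=1$ exactly when $u<s$. The spherical gradient of $w\mapsto u$ has norm $\|\xi_u\|/|w^\top\xi_u'|$, where $\xi'_u=d\xi_u/du$. The coarea formula yields
$$\Lambda_s=\frac1s\int_0^s\Lambda(\xi_u,\xi_u')\,du,\qquad \Lambda(\xi,\xi')=\frac{c_d}{\|\xi\|}\int|w^\top\xi'|\,h(w)\,d\omega_\xi(w),$$
with a constant $c_d>0$. The function $\Lambda$ is integrable. The rotations $(\xi,\xi')\mapsto(\xi_u,\xi'_u)$ preserve the Gaussian measure and act continuously on $L^1$, so $\Lambda_s\to\Lambda$ in $L^1$. Together with (5) for $s=s_j$, this proves that $X_m\to\Lambda$ in $L^1$.

Let $B=\{x:\int h\,d\omega_x>0\}$. On $\{\xi\in B\}$ we have $\Lambda>0$ almost surely, so $\mathbb P(\xi\in B,X_m=0)\to0$. By Lemma 1 and (3),
$$\omega(Z_m\cap B)^2\le\mathbb P(\xi,\xi_t\in Z_m\cap B)\le m^{-1/10}+\mathbb P(\xi\in B,X_m=0)\to0 .$$
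Therefore
$$\limsup\mu(Z_m)\le\mu(B^c).\tag{7}$$

*Step 3: an exact cut.* We claim that no Lebesgue density point $x_0$ of $B^c$ is orthogonal to a density point $w_0$ of $\{h>0\}$.

Suppose otherwise, and let $O$ be Haar distributed on $SO(d)$. Given $Ox_0=x$, the vector $Ow_0$ has law $\omega_x$. By the definition of $B$, the event $\{Ox_0\in B^c,\ h(Ow_0)>0\}$ has probability zero.

Now condition on $\|O-I\|\le\delta$. Each of $Ox_0$ and $Ow_0$ is then supported in a cap of radius $\delta$, with density at most $C\delta^{1-d}$. Since $x_0$ and $w_0$ are density points, the conditional probability of the same event tends to 1 as $\delta\to0$. This contradiction proves the claim.

Consequently, every compact set $Z$ of density points of $B^c$ satisfies $\nu(N(Z))\le1-\nu(h>0)$. By inner regularity, $\mu(Z)$ can be taken arbitrarily close to $\mu(B^c)$. Thus
$$\rho(\alpha)\le\alpha(1-\mu(B^c))+d(1-\nu(h>0)).$$
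In view of (6) and (7), the pairs $(Z_m,Y_m)$ satisfy (4) for large $m$, a contradiction. ∎

*Proof of Theorem 1:* *Upper bound.* Fix a closed set $Z$, and put
$$A_\delta=\{w:|w^\top x|>2\delta\text{ for all }x\in Z\}.$$
By compactness, $A_\delta$ increases to $N(Z)^c$ as $\delta\downarrow0$. Partition $Z$ into a finite number $M_\delta$ of pieces of diameter at most $\delta$.

Let $W$ be $\delta$-close. If $w_r\in A_\delta$ and the direction of neuron $r$ has moved by at most $\delta$, its activation is constant on each piece. On the samples of $Z$, all such neurons together contribute rank at most $dM_\delta$. Hence the rows of $\Phi[W]$ with $x_i\in Z$ have rank at most
$$d\,\#\{r:w_r\notin A_\delta\}+d\delta m+dM_\delta.\tag{8}$$
Each other row adds at most 1. Choose $Z$ nearly optimal, then $\delta$ small. The law of large numbers gives the second assertion of the theorem.

*Lower bound.* Put $R(n,m)=\mathbb E\operatorname{rank}\Phi$, for arbitrary $n$ and $m$. Let $\mathcal V$ be the row space of $\Phi$, and apply Lemma 2 to
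$$F=\{b\in\mathbb R^m: b\otimes\mathbb R^d\subset\mathcal V\}.$$
This gives a random admissible pair $(Z,Y)$.

If $b\notin F$, then $\{x:b\otimes x\in\mathcal V\}$ is a proper subspace, hence $\mu$-null. So, almost surely, a new sample raises the rank exactly when it falls outside $Z$:
$$R(n+1,m)-R(n,m)=1-\mathbb E\mu(Z).\tag{9}$$
Since $Z$ grows with $n$, the function $R$ is concave in $n$.

Deleting a set $D$ of neurons lowers the rank by
$$\dim\big(\mathcal V\cap(\mathbb R^D\otimes\mathbb R^d)\big)\ge d\dim(F\cap\mathbb R^{D\setminus Y})\ge d(|D\setminus Y|-e_m).$$
Take $D$ uniform among the sets of size $L$, independently of everything else. Then
$$R(n,m)-R(n,m-L)\ge dL\,\mathbb E(1-|Y|/m)-Cm^{9/10}.\tag{10}$$

The increments of $R$ are bounded by 1 in $n$ and by $d$ in $m$. Every sequence $M\to\infty$ therefore has a subsequence along which $R(\lfloor aM\rfloor,\lfloor bM\rfloor)/M$ converges locally uniformly to a Lipschitz function $\Psi(a,b)$, with $\Psi(a,0)=0$.

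Suppose that $\Psi$ is differentiable at $(a,b)$, where $a,b>0$. Apply (9) and (10) with $n=\lfloor aM\rfloor$ and $m=\lfloor bM\rfloor$. By concavity, $1-\mathbb E\mu(Z)\to\partial_a\Psi$. Taking $L=\lfloor sM\rfloor$, and letting $M\to\infty$ and then $s\to0$, we get
$$\partial_b\Psi\ge d\limsup\mathbb E(1-|Y|/m).$$
Lemma 3 now gives
$$\alpha\,\partial_a\Psi+\partial_b\Psi\ge\rho(\alpha)\quad\text{almost everywhere.}$$
For almost every $a_0>0$, we may integrate along $b\mapsto(a_0+\alpha b,b)$, which yields $\Psi(a_0+\alpha,1)\ge\rho(\alpha)$. By continuity, $\Psi(\alpha,1)\ge\rho(\alpha)$.

Thus $\liminf R(n,m)/m\ge\rho(\alpha)$ under A1. Since $\operatorname{rank}H/m$ is bounded, this and the upper bound imply convergence in probability. ∎

By concavity of $R$ in $n$, Theorem 1 also gives
$$\rho'(\alpha+)-o(1)\le R(n+1,m)-R(n,m)\le\rho'(\alpha-)+o(1).\tag{11}$$

**Remark 1:** Training the output weights as well does not change the rank, because $\sigma(w_r^\top x)$ is a linear function of $\phi(x)$. The condition $d\ge3$ is necessary. For $d=2$ and $\mu=\nu=\omega$, a positive fraction of the $2m$ activation arcs contain three samples. The nullity is then of order $m$ for every $\alpha>0$, whereas $\rho(\alpha)=\min(\alpha,2)$.

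### B. The Invertibility Threshold

Define
$$\alpha^*=d\inf\Big\{\frac{\nu(N(Z))}{\mu(Z)}: Z\text{ closed},\ \mu(Z)>0\Big\}.$$
Then $\rho(\alpha)=\alpha$ exactly when $\alpha\le\alpha^*$. For $d=3$, $\nu=\omega$ and convex $Z$, Crofton's formula makes $\nu(N(Z))$ proportional to the perimeter of $Z$. So $\alpha^*$ is an analogue of a Cheeger constant.

**Theorem 2:** Under A1–A3, we have $0<\alpha^*\le d$, and the following hold.

(i) If $\alpha<\alpha^*$, then w.h.p. $\lambda_{\min}(H)\ge m^{-C\log\log m}$.

(ii) If $\alpha>\alpha^*$, there is $\delta>0$ such that w.h.p. $H[W]$ is singular for every $\delta$-close $W$. On this event, the label vectors that $\delta$-close networks can interpolate, even with arbitrary output weights, form a Lebesgue-null set.

(iii) The function $\rho$ has a corner at $\alpha^*$: $\rho'(\alpha^*+)<\rho'(\alpha^*-)=1$.

Below the threshold, Theorem 1 only shows that the nullity is $o(m)$. The next two lemmas remove this error. Let $\det_+G$ be the product of the positive eigenvalues of $G$.

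**Lemma 4:** $\mathbb E\log\det_+G\ge-Cm\log m$.

*Proof:* Condition on the weights and on all the patterns $\chi(x_i)$. The $x_i$ remain independent, each with law $\mu$ conditioned on a cell of some mass $\mu_i>0$. By (1), for every unit vector $u$,
$$\mathbb E\log|u^\top x_i|\ge-1-\log(C/\mu_i).$$

Each minor of $\Phi$ is now a polynomial with integer coefficients, linear in every $x_i$ that it involves. Choose a nonzero one, $P$, of maximal order, with $P=1$ if $\Phi=0$.

Write $P=u^\top x_i$. The coordinates of $u$ are polynomials of the same type in the other inputs, and one of them, $P'$, is nonzero. Since $\|u\|\ge|P'|$,
$$\mathbb E\log|P|\ge\mathbb E\log|P'|-1-\log(C/\mu_i).$$
Iterate until a nonzero integer remains. This gives $\mathbb E\log|P|\ge-\sum_i(1+\log(C/\mu_i))$. In particular $P\neq0$ almost surely, so its order is the rank of $\Phi$. The Cauchy–Binet formula then gives $\det_+G\ge P^2$.

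Finally, average over the patterns. The mean of $\log(1/\mu_i)$ is the entropy of a partition into $O(m^{d-1})$ cells, which is $O(\log m)$. ∎

**Lemma 5:** There are constants $\varepsilon_0,C_0>0$ such that, with $\tau=m^{-C_0\log\log m}$, the following holds w.h.p. Every unit vector $c\in\mathbb R^n$ with $\|\Phi^\top c\|<\tau$ has at least $\varepsilon_0n$ coordinates of modulus at least $\tau$.

*Proof:* *Step 1: spacing of the inputs.* Put $\theta_{ij}=\theta(x_i,x_j)$. By (1), union bounds, and Chernoff's inequality at dyadic values of $s$, w.h.p. the following hold for every $i$:

- $\theta_{ij}\ge n^{-2}$ for all $j\ne i$;
- at most one $j\neq i$ has $\theta_{ij}<n^{-5/6}$;
- $\#\{j:\theta_{ij}\le s\}\le C(ns^2+\log n)$ for all $s$.

Fix such inputs. For $l\ge C\log n$, the $l$-th smallest $\theta_{ij}$ is at least $C^{-1}\sqrt{l/n}$. Hence, for every $S\subset[n]$ of size $\ell$,
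$$\sum_{j\in S:\ \theta_{ij}\ge n^{-5/6}}\theta_{ij}^{-1}\le C(n^{5/6}\log n+\sqrt{n\ell})\le Cn^{0.9}\ell^{0.1}.\tag{12}$$

*Step 2: one neuron.* Let $(c_i)_{i\in S}$ have at least $k$ entries of modulus at least 1, and put
$$g(w)=\sum_{i\in S}c_ix_i\,\mathbb I\{w^\top x_i>0\}.$$
Let $t$ be a small constant times $n^{-0.9}\ell^{-0.1}$. For $i\in S$, let $E_i$ be the event that $I_t(x_i)=1$, and that $I_t(x_j)=0$ for every $j$ in the sum (12). Lemma 1 gives $\mathbb P(E_i)\ge t/(2\pi)$.

On $E_i$, the difference $g(\xi)-g(\xi_t)$ is $\pm c_ix_i$ plus a multiple of at most one other input. Its norm is thus at least $|c_i|n^{-2}$. At most two of the $E_i$ occur together, so
$$\omega\big(\|g\|\ge n^{-2}/2\big)\ge kt/(8\pi).$$
By A3, some coordinate of $g$ or of $-g$ is at least $n^{-2}/(2\sqrt d)$ on a set of $\nu$-measure at least $q=C^{-1}kn^{-0.9}\ell^{-0.1}$.

*Step 3: all coefficients.* For fixed $S$, these sets are superlevel sets of functions from a vector space of dimension at most $\ell$. Their VC dimension is at most $2\ell$. By (2) and a union bound over $S$, the $w_r$ meet all of them, except with probability at most
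$$\exp\big(C\ell\log(en/\ell)-C^{-1}k(n/\ell)^{0.1}\big).$$
Put $L=n/k$ and $\ell=\lceil kL^{1/20}\rceil$. If $k\le\varepsilon_0n$ with $\varepsilon_0$ small, the conditions of (2) hold for large $m$, and the exponent is at most
$$k\big(CL^{0.05}\log(eL)-C^{-1}L^{0.095}\big)\le-n^{0.095}/(2C).$$
So w.h.p., for all such $k$, $S$ and coefficients, some $r$ satisfies
$$\|g(w_r)\|\ge n^{-2}/(2\sqrt d).\tag{13}$$

*Step 4: scales.* Put $k_0=1$ and $k_{j+1}=\lceil k_j(n/k_j)^{1/20}\rceil$. Let $J$ be the first index with $k_J>\varepsilon_0n$. Each step multiplies $\log(n/k_j)$ by at most $19/20$, so $J\le C\log\log m$.

Let $c$ be a unit vector, with ordered moduli $c^*_1\ge c^*_2\ge\cdots$. Suppose that $c^*_{k_{j+1}}\le n^{-4}c^*_{k_j}$ for some $j<J$, and take the first such $j$. Apply (13) to the $k_{j+1}$ largest entries of $c/c^*_{k_j}$. The other entries of $c$ change the $r$-th block of $\Phi^\top c$ by at most $n^{-3}c^*_{k_j}$. Hence, for large $m$,
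$$\|\Phi^\top c\|\ge n^{-3}c^*_{k_j}\ge n^{-3-4j}c_1^*\ge n^{-4J}.$$
If there is no such $j$, then $c^*_{k_J}\ge n^{-4J-1}$. It remains to choose $C_0$ so that $\tau\le n^{-4J-1}$. ∎

*Proof of Theorem 2:* Taking $Z=\mathbb S$ gives $\alpha^*\le d$. Lemma 5 with $n=m$ shows that w.h.p. every set of fewer than $\varepsilon_0m$ rows is independent. By Theorem 1, $\alpha^*\ge\varepsilon_0$.

(i) Fix $\alpha'\in(\alpha,\alpha^*)$, and extend the sample to size $n'=\lfloor\alpha'm\rfloor$. Let $\Phi_k$ and $G_k$ correspond to the first $k$ samples. Put $\lambda=\tau^4$ and
$$D_k=\frac{\det(G_k+\lambda I)}{\det(G_{k-1}+\lambda I)}=\frac1{[(G_k+\lambda I)^{-1}]_{kk}}=\lambda+\min_c\big(\|\phi(x_k)-\Phi_{k-1}^\top c\|^2+\lambda\|c\|^2\big).$$
The last expression shows that $L_k=\log((m+1)/D_k)$ is nonnegative, and that $\mathbb EL_k$ is nondecreasing in $k$.

By Theorem 1, the expected nullity of $G_{n'}$ is $o(m)$. With Lemma 4, this gives
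$$(n'-n)\,\mathbb EL_n\le\sum_{k\le n'}\mathbb EL_k\le Cm\log m+o(m)\log(1/\lambda)=o\big(m\log(1/\tau)\big).$$
Hence $\mathbb P(D_n\le2\tau^2)\to0$. By exchangeability, w.h.p. fewer than $\varepsilon_0n$ diagonal entries of $(G+\lambda I)^{-1}$ are at least $1/(2\tau^2)$.

Suppose that $G$ has a unit eigenvector $c$ with eigenvalue at most $\lambda$. By Lemma 5, at least $\varepsilon_0n$ indices satisfy $|c_i|\ge\tau$. For each of them,
$$[(G+\lambda I)^{-1}]_{ii}\ge c_i^2/(2\lambda)\ge1/(2\tau^2),$$
a contradiction. Thus $\lambda_{\min}(H)\ge\tau^4/m$ w.h.p.

(ii) Here $\rho(\alpha)<\alpha$, so singularity follows from Theorem 1. The output vector of a network lies in the column space of $\Phi[W]$. For given inputs, only finitely many such matrices occur. The attainable outputs therefore lie in a finite union of proper subspaces, which centering merely translates.

(iii) Let $\alpha\in(\alpha^*,\alpha^*+1)$. W.h.p. there is a unit vector $c$ with $\Phi^\top c=0$. By Lemma 5, at least $\varepsilon_0n$ rows then lie in the span of the others, with $\varepsilon_0$ uniform over this interval. Exchangeability gives $R(n,m)-R(n-1,m)\le1-\varepsilon_0+o(1)$. By (11), $\rho'(\alpha+)\le1-\varepsilon_0$. Now let $\alpha\downarrow\alpha^*$. ∎

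**Example 1:** Let $\nu=\omega$, and let $x$ be proportional to $(z,1)$. Suppose that $z\in\mathbb R^{d-1}$ has a rotation-invariant density bounded by $C(1+\|z\|)^{-d}$, so that A2 holds. Let $\ell$ be the distance from the origin to the hyperplane of a random neuron in $z$-space. Then balls are optimal:
$$\rho(\alpha)=\min_{0\le s\le\infty}\big\{\alpha\,\mathbb P(\|z\|>s)+d\,\mathbb P(\ell\le s)\big\}.$$

To prove this, fix $Z$. Let $\zeta(s)$ be the supremum, over $s'\ge s$, of the fraction of the sphere of radius $s'$ covered by $Z$. A hyperplane at distance $s$ contains a point of every norm $s'\ge s$. Rotating the hyperplane and the point together at random shows that the hyperplane meets $Z$ with probability at least $\zeta(s)$. Hence
$$c_\alpha(Z)\ge\alpha\,\mathbb E[1-\zeta(\|z\|)]+d\,\mathbb E\zeta(\ell).$$
Since $\zeta$ is nonincreasing, integrating over its levels expresses the right side as an average of costs of balls.

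For $d=3$, as in [3], we have $\mathbb P(\ell\le s)=s/\sqrt{1+s^2}$. For $z\sim\mathcal N(0,\beta^2I_2)$ this gives
$$\alpha^*=\inf_{s>0}\frac{3s}{\sqrt{1+s^2}\,\big(1-e^{-s^2/(2\beta^2)}\big)}.$$
The value is about $2.88$ for $\beta=1$, and about $6.65\beta$ for small $\beta$. Every hyperplane meets the support of the data, yet the threshold can be an arbitrarily small fraction of the parameter count.

**Remark 2:** The lost capacity can be recovered by a change of initialization. Draw an auxiliary point $x\sim\mu$, then $w\sim\omega_x$, and let $\nu_0$ be the law of $w$. Then $\nu_0\le K\omega$, and $\nu_0(N(Z))\ge\mu(Z)$ for all $Z$. So $\nu=(1-\varepsilon)\nu_0+\varepsilon\omega$ satisfies A3 and gives $\alpha^*\ge(1-\varepsilon)d$.

## IV. TRAINING ERROR

Let $\Pi$ be the orthogonal projector on $\ker H$, and let $\lambda_+$ be the least positive eigenvalue of $H$. Put $\gamma=\min_{i,r}|w_r^\top x_i|$. By (1), $\gamma\ge m^{-3}$ w.h.p.

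**Theorem 3:** Assume A1–A3, and consider the centered iteration of Section II-C.

(i) If $\kappa>\|y\|/(\gamma\sqrt{\lambda_+})$, then
$$\|v_k+\Pi y\|\le(1-\eta\lambda_+)^k\|y\|\quad\text{for all }k.$$
In particular, if $\alpha<\alpha^*$ and $\kappa\ge m^{C\log\log m}$, then w.h.p. every $y$ with $\|y\|\le m$ satisfies $\|v_k\|\le(1-m^{-C\log\log m})^k\|y\|$.

In (ii)–(iv), let $y\sim\mathcal N(0,I_n)$ be independent of the inputs and weights.

(ii) The limiting error satisfies $\|\Pi y\|^2/n\to1-\rho(\alpha)/\alpha$ in probability.

(iii) For every $\varepsilon>0$ there is an integer $T$ such that, for $k=m^T$, $\kappa\ge m^T$ and large $m$,
$$\mathbb P\Big(\Big|\frac{\|v_k\|^2}n-1+\frac{\rho(\alpha)}\alpha\Big|>\varepsilon\Big)\le\varepsilon .$$

(iv) Suppose that $\rho$ is differentiable at $\alpha$, and let $U=\{i:(\Pi y)_i\ne0\}$. For every $\varepsilon>0$ there is $\delta>0$ such that every closed $Z$ with $c_\alpha(Z)\le\rho(\alpha)+\delta$ satisfies
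$$\limsup\frac1n\,\mathbb E\,\big|U\,\triangle\,\{i:x_i\in Z\}\big|\le\varepsilon.$$

*Proof:* (i) On the ball $\|W-W^0\|_F<\kappa\gamma$, no sample changes its activation pattern, so $v$ is affine. For this affine model, $v_k=-(I-\eta H)^ky$, and $\eta\|H\|\le\eta\operatorname{tr}H\le1$. Expanding $y$ in an eigenbasis of $H$, with coordinates $\hat y_j$, we get
$$\|W^k-W^0\|_F^2=\sum_{\lambda_j>0}\frac{(1-(1-\eta\lambda_j)^k)^2}{\lambda_j}\,\hat y_j^2\le\min(\lambda_+^{-1},\eta k)\,\|y\|^2.\tag{14}$$
The affine iterates therefore stay in the ball and coincide with the true ones. The special case follows from Theorem 2(i).

(ii) Given $H$, the variable $\|\Pi y\|^2$ is chi-squared with $n-\operatorname{rank}H$ degrees of freedom. Apply Theorem 1.

(iii) Let $T\ge7$. By (14), w.h.p. the first $m^T$ iterates stay in the ball. Let $N_T$ be the number of eigenvalues of $H$ in $(0,m^{2-T})$. All eigenvalues of $G$ are at most $nm$, so
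$$\log\det\nolimits_+G\le n\log(nm)-(T-3)N_T\log m.$$
Lemma 4 gives $\mathbb EN_T\le Cn/T$. For the affine model it follows that
$$\mathbb E\|v_k+\Pi y\|^2/n\le C/T+e^{-2m^2/n}.$$
Since $\|v_k\|^2=\|\Pi y\|^2+\|v_k+\Pi y\|^2$, the claim follows from (ii) and Markov's inequality.

(iv) Put $u=1-\rho'(\alpha)$. Almost surely, $i\in U$ exactly when row $i$ of $\Phi$ is spanned by the other rows. So $\mathbb P(n\in U)\to u$ by (11).

For $\beta=\alpha\pm\sqrt\delta$ we have
$$\rho(\beta)\le c_\beta(Z)\le\rho(\alpha)+\delta+(\beta-\alpha)(1-\mu(Z)).$$
Hence
$$\mu(Z)\to u\quad\text{as }\delta\to0,\text{ uniformly over such }Z.\tag{15}$$

Let $A(k)$ be the expected number of independent linear relations among the rows $\phi(x_i)$ with $i\le k$ and $x_i\in Z$. The increments of $A$ are nondecreasing, and $A(n)-A(n-1)\le\mathbb P(x_n\in Z,\ n\in U)$. By (8),
$$A(n)\ge(\alpha-c_\alpha(Z))m-o(m).$$
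For $\beta=\alpha-\sqrt\delta$, Theorem 1 gives $A(\lfloor\beta m\rfloor)\le(\beta-\rho(\beta))m+o(m)$. Therefore
$$\liminf\mathbb P(x_n\in Z,\ n\in U)\ge1-\frac{\rho(\alpha)-\rho(\beta)}{\sqrt\delta}-\sqrt\delta,$$
and the right side tends to $u$. The events $\{n\in U\}$ and $\{x_n\in Z\}$, and their intersection, thus all have probability close to $u$. Exchangeability completes the proof. ∎

## V. GENERALIZATION ERROR

Let $x$ lie on none of the initial hyperplanes. Letting $k\to\infty$ and then $\kappa\to\infty$, the centered prediction at $x$ becomes $\hat f(x)=\phi(x)^\top\Phi^+y$.

Suppose that $y_i=f^*(x_i)+\epsilon_i$, where the noise is i.i.d., centered, of variance $\varsigma^2$, and independent of the inputs and weights. For every target $f^*$,
$$\mathbb E_\epsilon(\hat f(x)-f^*(x))^2\ge\varsigma^2V(x),\qquad V(x)=\|(\Phi^+)^\top\phi(x)\|^2.$$
Near a corner of $\rho$, the factor $V$ is large with probability bounded away from zero. The divergence is therefore not caused by rare test points.

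**Theorem 4:** Assume A1–A3, and let $x\sim\mu$ be an independent test input. Let $0<\alpha_0<\alpha$, and suppose that $\Delta=\rho'(\alpha_0-)-\rho'(\alpha_0+)>0$. Then
$$\liminf_{m\to\infty}\ \mathbb P\Big(1+V(x)\ge\frac{\Delta\,\alpha}{3(\alpha-\alpha_0)}\Big)\ge\frac\Delta2 .$$

*Proof:* List $\phi(x)$ first, followed by the training rows. Let $\pi_k$ be the $(1,1)$ entry of the orthogonal projector on the space of linear relations among the first $k$ rows. Then $\pi_k$ is nondecreasing in $k$. By exchangeability,
$$\mathbb E\pi_k=1-R(k,m)/k,\qquad \mathbb P(\pi_k=0)=R(k,m)-R(k-1,m).$$
If $\pi_{n+1}>0$, it equals the largest value of $c_1^2/\|c\|^2$ over nonzero relations $c$, which is $1/(1+V(x))$.

Choose $\beta\in(0,\alpha_0)$ with $\alpha-\beta\le\frac43(\alpha-\alpha_0)$, and put $n'=\lfloor\beta m\rfloor$. By (11), the event $E=\{\pi_{n'}=0<\pi_{n+1}\}$ has probability at least $\Delta-o(1)$. Moreover,
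$$\mathbb E[\pi_{n+1}\mathbb I_E]\le\mathbb E\pi_{n+1}-\mathbb E\pi_{n'}\to\frac{\rho(\beta)}\beta-\frac{\rho(\alpha)}\alpha\le\frac{\alpha-\beta}\alpha,$$
where we used $\rho(\beta)\le\min(\beta,\rho(\alpha))$.

By Markov's inequality, the part of $E$ on which $\pi_{n+1}>3(\alpha-\alpha_0)/(\Delta\alpha)$ has probability at most $4\Delta/9+o(1)$. The stated bound holds on the rest of $E$. ∎

By Theorem 2(iii), this always applies at $\alpha_0=\alpha^*$. The next example has a second divergence, and neither occurs at the parameter count.

**Example 2:** Let $\nu=\omega$ and $\mu=\frac34\omega+\frac14\mu_0$, where $\mu_0$ is uniform on a small cap $Z_0$ with $\omega(N(Z_0))=\varepsilon<1/6$. One may think of a controller whose data cluster around a set point. Testing $Z_0$ gives $\alpha^*\le4d\varepsilon$.

On functions of mean zero, the Funk transform $g\mapsto(x\mapsto\int g\,d\omega_x)$ has $L^2(\omega)$ norm $1/(d-1)\le1/2$ [19]. For closed $Z$, put $z=\omega(Z)$ and $p=1-\omega(N(Z))$. The transform of $\mathbb I_Z$ vanishes outside $N(Z)$, so
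$$zp\le\tfrac12\sqrt{z(1-z)p(1-p)},\qquad\text{and hence}\qquad \omega(N(Z))\ge\frac{4z}{1+3z}.$$
The last quantity is always at least $z$, and it is at least $z+1/6$ for $z\in[1/4,3/4]$. Using $1-\mu(Z)\ge\frac34(1-z)$, and testing $Z_0$ and $\mathbb S$, we obtain
$$\min(3\alpha/4,d)\le\rho(\alpha)\le\min(3\alpha/4,d)+d\varepsilon.\tag{16}$$

Sets with $z\in[1/4,3/4]$ cost at least $\min(3\alpha/4,d)+d/6$, so they are not nearly optimal. Nearly optimal sets therefore have $\mu(Z)\notin(7/16,9/16)$. By (15), $\rho'$ takes no value in this interval either.

Since $\rho'$ decreases from 1 to 0, it jumps across the interval at some point $\alpha_1$. By (16) and concavity, $\alpha_1\to4d/3$ as $\varepsilon\to0$. For a small cap, Theorem 4 thus gives two divergences: one at $n/(md)\le4\varepsilon$, and one near $n/(md)=4/3$.

## VI. CONCLUSION

In fixed dimension $d\ge3$, and under the density bounds A2–A3, underparameterization of the initial NTK is a local matter: it occurs when some region holds more than $d$ samples per hyperplane that meets it. A single concave function $\rho$ gives the limiting rank, the invertibility threshold and the lazy training error on Gaussian labels. Its corners mark sample sizes where label noise is amplified without bound.

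### Limitations and Future Work

The results are asymptotic, and invertibility at $\alpha=\alpha^*$ is not decided. Theorems 3 and 4 concern centered networks with large initial weights. They do not describe runs, such as those of [3], in which the hyperplanes may move substantially. Theorem 4 is a lower bound, and we do not prove that the test error comes down between corners. It remains open whether the factor $\log\log m$ can be removed from Theorem 2, and what replaces the min-cut law for several hidden layers or vector outputs.
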